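# A short proof of the oracle inequalities for penalized linear estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ávila Pires and Szepesvári (2012) gave oracle inequalities for two penalized estimators of the solution of a linear system with noisy coefficients. The harder result concerns a Lasso-type estimator whose regularization parameter is selected from a dyadic grid without splitting the data. We prove it with one chain of four inequalities, followed by the triangle inequality. The idea is to select the grid point from the empirical loss of the vector with which the estimator is compared. No convexity, optimality conditions or case analysis are needed. We recover the bounds for both estimators in full generality and lower one constant from 3 to 2. The same chain applies to squared-norm penalties, where it gives leading constant one at all confidence levels.

## 1. Introduction

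Suppose that we wish to solve $A\theta=b$, with $A\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$, but observe only estimates $\hat A,\hat b$. Given a positive semidefinite matrix $M$, write $\|x\|_M=\|M^{1/2}x\|_2$ and define the true and empirical losses

$$
\mathcal L(\theta)=\|A\theta-b\|_M,\qquad \hat{\mathcal L}(\theta)=\|\hat A\theta-\hat b\|_M .
$$

The system may have no solution, so the aim is to make $\mathcal L$ nearly as small as possible.

Ávila Pires and Szepesvári (2012), abbreviated APS below, studied this problem as a model of value function estimation. Their first estimator minimizes $\hat{\mathcal L}$ plus a norm penalty. Their second minimizes $\hat{\mathcal L}^2$ plus a norm penalty for each penalty weight in a grid, and then uses the first objective to choose among the results. For each estimator they give a deterministic bound and two high-probability consequences.

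### 1.1. Goals

Our goal is to prove these results by the most elementary means, with no loss in the constants. In the terminology of APS, an oracle inequality is *exact* if the loss of the comparison vector has coefficient one. It is *uniform* if a single estimator satisfies it at every confidence level.

The first estimator is handled by a standard argument, for which we claim no novelty. The difficulty lies with the second. It minimizes the squared loss, and its penalty weight is located only to within a factor of two, yet the bound on the unsquared loss has to be exact. We deal with both obstacles by one application of $x\le t/2+x^2/(2t)$.

Section 2 recalls the motivating application. Section 3 states the results, with items 3.1–3.7 numbered as in APS. Section 4 returns to the application and discusses earlier work, and Section 5 concludes. The appendix contains all proofs, and the central step is display (9).

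## 2. Value estimation as a linear inverse problem

Let $(X,R,X')$ be a state, reward and next state of a Markov reward process with discount factor $\gamma\in(0,1)$. Let $\phi$ map states to $\mathbb R^d$, and assume that rewards and features are bounded. Put

$$
A=\mathbb E\big[\phi(X)(\phi(X)-\gamma\phi(X'))^\top\big],\quad b=\mathbb E[R\,\phi(X)],\quad C=\mathbb E\big[\phi(X)\phi(X)^\top\big].
$$

The LSTD method of Bradtke and Barto (1996) replaces $A,b$ by averages $\hat A,\hat b$ over $n$ transitions. If $C$ is invertible and $M=C^{-1}$, then $\mathcal L(\theta)$ is the projected Bellman error of the function $\langle\theta,\phi(\cdot)\rangle$.

In the stationary on-policy case, $A\theta=b$ has a solution. In the off-policy case it need not, and an exact inequality is then needed to conclude that the loss approaches its minimum.

## 3. Results

Fix any norm $\|\cdot\|$ on $\mathbb R^d$ and write $x\vee y=\max(x,y)$. The errors in the coefficients are measured by

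$$
\Delta_A=\sup_{v\ne0}\frac{\|(A-\hat A)v\|_M}{\|v\|},\qquad \Delta_b=\|b-\hat b\|_M .
$$

For a parameter $\lambda>0$, set

$$
J(\theta)=\hat{\mathcal L}(\theta)+\lambda\|\theta\|,\qquad K=1\vee\frac{\Delta_A}{\lambda}.
$$

Infima are over $\mathbb R^d$, and ties between minimizers may be broken arbitrarily. The lemmas below are deterministic. The theorems use the following assumption of APS.

**Assumption 3.1.** *We are given constants $s_A,s_b>0$ and functions $z_{A,\delta},z_{b,\delta}$ of $\delta$, both equal to $1$ at $\delta=1/e$, such that for each $\delta\in(0,1)$ the event*

$$
E_\delta=\{\Delta_A\le s_Az_{A,\delta}\ \text{ and }\ \Delta_b\le s_bz_{b,\delta}\}
$$

*has probability at least $1-\delta$.*

We abbreviate $Z_\delta=1\vee z_{A,\delta}$. As in APS, all tuning parameters are understood to be positive.

### 3.1. The estimator with unsquared loss

Let $\hat\theta$ be a minimizer of $J$ over $\mathbb R^d$.

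**Lemma 3.2.** *For every $\lambda>0$,*

$$
\mathcal L(\hat\theta)\le K\inf_\theta\big[\mathcal L(\theta)+(\Delta_A+\lambda)\|\theta\|\big]+(1+K)\Delta_b .
$$

Choosing $\lambda$ without reference to $\delta$ gives a uniform bound.

**Theorem 3.3.** *Under Assumption 3.1, take $\lambda=s_A$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal L(\hat\theta)\le Z_\delta\inf_\theta\big[\mathcal L(\theta)+s_A(1+z_{A,\delta})\|\theta\|\big]+(1+Z_\delta)s_bz_{b,\delta}.
$$

APS print this with $z_{A,\delta}$ in place of $Z_\delta$. The two statements agree when $z_{A,\delta}\ge1$, and otherwise the printed one can fail. For example, take $m=d=1$, $M=1$, $A=\hat A=0$, $b=\hat b=1$, $s_A=s_b=1/10$ and $z_{A,\delta}=z_{b,\delta}=\sqrt{\ln(1/\delta)}$. The loss is identically $1$, while the printed bound at $\delta=e^{-1/4}$ is $0.575$.

Tuning $\lambda$ to the confidence level gives an exact bound.

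**Theorem 3.4.** *Under Assumption 3.1, fix $\delta\in(0,1)$ and take $\lambda=s_Az_{A,\delta}$. With probability at least $1-\delta$,*

$$
\mathcal L(\hat\theta)\le\inf_\theta\big[\mathcal L(\theta)+2s_Az_{A,\delta}\|\theta\|\big]+2s_bz_{b,\delta}.
$$

### 3.2. The estimator with squared loss

Given $\lambda,c>0$, let $\Lambda=\{2^k\cdot2c\lambda:k\in\mathbb N\}$. It does not matter whether $\mathbb N$ starts at $0$ or at $1$. For each $\rho\in\Lambda$ choose

$$
\theta_\rho\in\arg\min_\theta\big\{\hat{\mathcal L}^2(\theta)+\rho\|\theta\|\big\}, \tag{1}
$$

and define the estimator by

$$
\tilde\theta=\theta_{\hat\rho},\qquad \hat\rho\in\arg\min_{\rho\in\Lambda}J(\theta_\rho). \tag{2}
$$

These minima exist. The objective in (1), like $J$, is continuous and coercive. Also $\hat{\mathcal L}^2(\theta)\ge\hat{\mathcal L}^2(0)-2\hat b^\top M\hat A\theta$, so $\theta_\rho=0$ for all large $\rho$, and (2) compares finitely many vectors.

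The following is the main result.

**Lemma 3.5.** *For every $\lambda,c>0$,*

$$
\mathcal L(\tilde\theta)\le K\inf_\theta\big[\mathcal L(\theta)+(\Delta_A+2\lambda)\|\theta\|\big]+\Delta_b+K(\Delta_b\vee c). \tag{3}
$$

Replacing $\Delta_b\vee c$ by the larger quantity $\Delta_b+c$ gives precisely the bound of APS.

The proof rests on the comparison

$$
J(\tilde\theta)\le\big(\hat{\mathcal L}(\theta)\vee c\big)+2\lambda\|\theta\|\qquad\text{for all }\theta. \tag{4}
$$

To obtain it, we bound the loss by a quadratic that is tight at $t=\hat{\mathcal L}(\theta)\vee c$. This calls for the penalty weight $2\lambda t$, which we round up to the grid *while leaving $t$ unchanged*. The rounding therefore affects only the penalty, and the loss keeps its coefficient of one.

As before, there is a uniform consequence and an exact one.

**Theorem 3.6.** *Under Assumption 3.1, take $\lambda=s_A$ and $c=s_b$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

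$$
\mathcal L(\tilde\theta)\le Z_\delta\inf_\theta\big[\mathcal L(\theta)+s_A(z_{A,\delta}+2)\|\theta\|\big]+s_bz_{b,\delta}+Z_\delta s_b(1\vee z_{b,\delta}).
$$

**Theorem 3.7.** *Under Assumption 3.1, fix $\delta\in(0,1)$ and take $\lambda=s_Az_{A,\delta}$ and $c=s_bz_{b,\delta}$. With probability at least $1-\delta$,*

$$
\mathcal L(\tilde\theta)\le\inf_\theta\big[\mathcal L(\theta)+3s_Az_{A,\delta}\|\theta\|\big]+2s_bz_{b,\delta}.
$$

Both imply the corresponding theorems of APS, who have $1+z_{b,\delta}$ in place of $1\vee z_{b,\delta}$ in the first and $3s_bz_{b,\delta}$ in place of $2s_bz_{b,\delta}$ in the second.

### 3.3. Squaring the penalty

The proof of (4) uses only that the penalty is nonnegative. It therefore covers the penalty $\|\theta\|^2$, which APS left for future work.

For $\rho\in\Lambda$, let $\bar\theta_\rho$ minimize $\hat{\mathcal L}^2(\theta)+\rho\|\theta\|^2$. Let $\bar\theta$ minimize

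$$
\bar J(\theta)=\hat{\mathcal L}(\theta)+\lambda\|\theta\|^2\quad\text{over}\quad\{0\}\cup\{\bar\theta_\rho:\rho\in\Lambda\}. \tag{5}
$$

Since $\rho\|\bar\theta_\rho\|^2\le\hat{\mathcal L}^2(0)$, the candidates converge to $0$. The set in (5) is thus compact and the minimum is attained.

**Theorem 3.8.** *Under Assumption 3.1, take $\lambda=s_A$ and $c=s_b$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\begin{aligned}
\mathcal L(\bar\theta)\le{}&\inf_\theta\big[\mathcal L(\theta)+s_A\big(z_{A,\delta}\|\theta\|+2\|\theta\|^2\big)\big]\\
&+\tfrac14s_Az_{A,\delta}^2+s_b\big(z_{b,\delta}+(1\vee z_{b,\delta})\big).
\end{aligned} \tag{6}
$$

This bound is both exact and uniform. Its remainder is linear in $(s_A,s_b)$, so it has the same "fast" rate as the preceding theorems. APS sought this combination of properties. Here it is obtained with a different estimator, at the price of a quadratic dependence on $\|\theta\|$.

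## 4. Value estimation: consequences

Return to Section 2, with $M=C^{-1}$ known, and let $\theta^*$ minimize $\mathcal L$. Suppose that Assumption 3.1 holds with $s_A,s_b=O(n^{-1/2})$ and $z_{A,\delta},z_{b,\delta}=O(\sqrt{\ln(1/\delta)})$ for $\delta\le1/e$. APS discuss mixing conditions that lead to these orders.

Theorem 3.7 then gives, with probability at least $1-\delta$,

$$
\mathcal L(\tilde\theta)-\mathcal L(\theta^*)=O\Big((1+\|\theta^*\|)\sqrt{\ln(1/\delta)/n}\Big)
$$

for an estimator tuned to $\delta$. Theorem 3.8 gives

$$
\mathcal L(\bar\theta)-\mathcal L(\theta^*)=O\Big(\big(\|\theta^*\|^2+\ln(1/\delta)\big)/\sqrt n\Big)
$$

for an estimator that does not depend on $\delta$. Both bounds hold on-policy and off-policy.

### 4.1. Related work

The estimators of Sections 3.1 and 3.2 are due to APS, as are their bounds, up to the changes noted above. The separation of the deterministic and stochastic steps is also theirs, and so is the plan of showing that some grid point competes with any given $\theta$. Our contribution is the short derivation of that comparison, in the form (4).

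The arXiv version of APS refers to an appendix that it does not include. We have not been able to examine that appendix or the proofs in the related thesis of Ávila Pires (2011), and we know of no later proof. Our claim of simplicity therefore rests on the length and ingredients of the argument below, and not on a side-by-side comparison.

The inequality $x\le t/2+x^2/(2t)$ is a familiar link between squared and unsquared losses. It underlies Huber's concomitant scale estimation (Huber and Ronchetti, 2009, Section 7.7) and the scaled Lasso (Antoniadis, 2010; Sun and Zhang, 2012), which is equivalent to the square-root Lasso of Belloni et al. (2011). The closest argument to ours is the descent property of the alternating algorithm of Sun and Zhang; see also Boccacci et al. (2025, Section 2). Display (9) can be read as one step of that algorithm, started at the comparison vector, with the penalty weight rounded up. A lower bound on the scale, which is the role of $c$, also appears in Ndiaye et al. (2017).

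The usual forms of this link do not directly give (4). Optimality conditions identify a square-root Lasso solution $\hat\theta$ with nonzero residual as a Lasso solution for $\rho=2\lambda\hat{\mathcal L}(\hat\theta)$ (Tian et al., 2018; Boccacci et al., 2025), but this value need not be on the grid. Restricting the scale $t$ itself to a dyadic grid loses exactness, because the minimum of $t/2+x^2/(2t)$ over such a grid can be $3x/(2\sqrt2)$.

Finally, for penalized least squares regression, Bellec and Tsybakov (2016) give oracle inequalities whose tuning does not depend on the confidence level. Theorem 3.8 has this feature in a setting where the matrix is also observed with error.

## 5. Conclusion and future work

Once the grid point is chosen from the comparison vector, the oracle inequalities of APS follow from the definitions of the estimators, the triangle inequality and $(x-t)^2\ge0$. We close with two directions.

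**Other penalties.** The comparison (4) holds for any nonnegative loss and penalty for which the minimizers exist, including nonconvex ones. To use it for a new penalty, one needs only a substitute for the perturbation bound (8).

**Dependence on the comparison vector.** We have not determined whether an exact, uniform bound with the rate of (6) can have a remainder linear in $\|\theta\|$.

## Appendix: Proofs

For every $v\in\mathbb R^d$, the triangle inequality gives

$$
|\mathcal L(v)-\hat{\mathcal L}(v)|\le\|(A-\hat A)v-(b-\hat b)\|_M\le\Delta_A\|v\|+\Delta_b. \tag{7}
$$

Since $K\ge1$ and $K\lambda\ge\Delta_A$, it follows that

$$
\mathcal L(v)\le KJ(v)+\Delta_b. \tag{8}
$$

**Proof of Lemma 3.2.** For any $\theta$, the definition of $\hat\theta$ and (7) give $J(\hat\theta)\le J(\theta)\le\mathcal L(\theta)+(\Delta_A+\lambda)\|\theta\|+\Delta_b$. Substitute this into (8) with $v=\hat\theta$. ∎

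**Proof of Lemma 3.5.** Fix $\theta$ and put $t=\hat{\mathcal L}(\theta)\vee c$. The grid contains $4\lambda c\le4\lambda t$ and its points double at each step, so there is $\rho\in\Lambda$ with $2\lambda t\le\rho\le4\lambda t$. Then

$$
\begin{aligned}
J(\tilde\theta)
&\le\hat{\mathcal L}(\theta_\rho)+\lambda\|\theta_\rho\|
&&\text{by (2)}\\
&\le\frac t2+\frac{\hat{\mathcal L}^2(\theta_\rho)+\rho\|\theta_\rho\|}{2t}
&&\text{since } x\le\frac t2+\frac{x^2}{2t}\text{ and }2\lambda t\le\rho\\
&\le\frac t2+\frac{\hat{\mathcal L}^2(\theta)+\rho\|\theta\|}{2t}
&&\text{by (1)}\\
&\le t+2\lambda\|\theta\|
&&\text{since }\hat{\mathcal L}(\theta)\le t\text{ and }\rho\le4\lambda t.
\end{aligned} \tag{9}
$$

By (7),

$$
t\le\mathcal L(\theta)+\Delta_A\|\theta\|+(\Delta_b\vee c). \tag{10}
$$

Substitute (9) and (10) into (8) with $v=\tilde\theta$, and take the infimum over $\theta$. ∎

**Proof of Theorems 3.3, 3.4, 3.6 and 3.7.** On $E_\delta$ we have $K\le Z_\delta$ if $\lambda=s_A$, and $K=1$ if $\lambda=s_Az_{A,\delta}$. Insert this, the bounds defining $E_\delta$ and the stated parameters into Lemmas 3.2 and 3.5. ∎

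**Proof of Theorem 3.8.** Fix $\theta$ and choose $t,\rho$ as above. The chain (9), with $\|\cdot\|^2$ in place of $\|\cdot\|$, gives $\bar J(\bar\theta)\le t+2\lambda\|\theta\|^2$. Using (7), the inequality $\Delta_A\|v\|\le\lambda\|v\|^2+\Delta_A^2/(4\lambda)$, and then (10), we get

$$
\begin{aligned}
\mathcal L(\bar\theta)&\le\bar J(\bar\theta)+\frac{\Delta_A^2}{4\lambda}+\Delta_b\\
&\le\mathcal L(\theta)+\Delta_A\|\theta\|+2\lambda\|\theta\|^2+\frac{\Delta_A^2}{4\lambda}+\Delta_b+(\Delta_b\vee c).
\end{aligned}
$$

On $E_\delta$, with $\lambda=s_A$ and $c=s_b$, taking the infimum over $\theta$ gives (6). ∎

## References

Antoniadis, A. (2010). Comments on: $\ell_1$-penalization for mixture regression models. *TEST*, 19.

Ávila Pires, B. (2011). *Statistical analysis of L1-penalized linear estimation with applications*. M.Sc. thesis, University of Alberta.

Ávila Pires, B. and Szepesvári, Cs. (2012). Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*. arXiv:1206.6444.

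Bellec, P. C. and Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98. arXiv:1009.5689.

Boccacci, P., De Mol, C. and Loris, I. (2025). An iterative algorithm for the square-root Lasso. arXiv:2503.22523.

Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22.

Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*, 2nd edition. Wiley.

Ndiaye, E., Fercoq, O., Gramfort, A., Leclère, V. and Salmon, J. (2017). Efficient smoothed concomitant Lasso estimation for high dimensional regression. *Journal of Physics: Conference Series*, 904.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika*, 99. arXiv:1104.4595.

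Tian, X., Loftus, J. R. and Taylor, J. E. (2018). Selective inference with unknown variance via the square-root lasso. *Biometrika*, 105. arXiv:1504.08031.
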